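\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\St}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Recovering a plant from its $D$-decomposition: a Grassmannian approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $D$-decomposition method passes from a linear system to a partition of its parameter space. We ask whether this passage can be reversed, for static output feedback with an unrestricted real gain matrix. Let $G$ be a real strictly proper transfer matrix such that $G(s)-G(-s)$ has rank at least two. An arbitrarily small piece of the border on which the crossing frequency varies determines the complex Nyquist curve of $G$ among non-even plants of all orders, apart from one explicit class of essentially $2\times2$ plants. If $G$ is stabilizable by a static gain, is not a composite function and has no singular frequencies, then the plants with the same stabilizing gains are exactly its reactance transforms. For order at least two the rank condition is necessary. It follows that a controllable pair $(A,B)$ with $\rank B\ge2$ is determined up to a positive factor by its stabilizing state feedbacks, and that a non-even plant is determined by its stabilizing controllers of any one positive order, provided there are some.
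\end{abstract}
\maketitle

\section{Introduction}

By a \emph{plant} we mean the transfer matrix $G(s)=C(sI-A)^{-1}B$ of a real continuous-time system
$$
\dot x=Ax+Bu,\qquad y=Cx
$$
with $m$ inputs and $p$ outputs. The realization is taken minimal, and the size $t$ of $A$ is the \emph{order} of the plant. The feedback $u=Ky$ produces the family of polynomials
$$
P(s,K)=\det(sI-A-BKC)=\sum_{i=0}^t a_i(K)s^i,\qquad K\in\R^{m\times p}.
$$
The gains for which $P(s,K)$ has a root on the imaginary axis form the \emph{border} of the $D$-decomposition. It cuts $\R^{m\times p}$ into regions on which the number of stable roots is constant. We write $\St(G)$ for the set of gains that put all roots in the open left half-plane $\CN_-$. The open right half-plane is $\CN_+$.

The method was developed by Neimark \cite{Nei}. Modern accounts, with bounds on the number of regions for one and two parameters, are \cite{GP,GPT}. Vasil'ev \cite{Vas} replaced the border by the smallest algebraic variety containing it, bounded the number of regions for any number of parameters, and computed this variety in output feedback examples. The topology of stability sets is studied in \cite{Vio,BMM}, and their convexity in \cite{HS}.

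In these works the system is known and the picture is sought. The algebraic point of view of \cite{Vas} suggests the opposite question. A small piece of the border already determines a whole component of the variety. \emph{Does it determine the plant?} The data are only a set of gains. Neither the crossing frequencies nor the order of the plant are given.

One ambiguity is unavoidable. A \emph{reactance function} \cite{Fos} is a real odd rational function $\phi$ with $\phi(\CN_+)\subset\CN_+$, such as $cs$ with $c>0$, or $s+1/s$. The substitution $s\mapsto\phi(s)$, familiar from filter design, does not change the stabilizing gains. We show that whether anything else is lost depends on the number
$$
\rho(G)=\rank_{\R(s)}\bigl(G(s)-G(-s)\bigr).
$$
Consider plants of order at least two that have a stabilizing gain, are not composite functions, and have no singular frequencies (Definition \ref{def}). If $\rho(G)\ge2$, reactance substitutions are the only ambiguity. If $\rho(G)=1$, there is always a further continuous one.

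We regard a plant as a curve in a Grassmannian, following Martin and Hermann \cite{MH}, and closed-loop poles as Schubert conditions, following Brockett and Byrnes \cite{BB}. A typical frequency contributes a set of codimension two to the border. The problem is whether one hypersurface can be swept out by such sets in two ways, and we reduce it to the classical description of doubly ruled surfaces. The nearest earlier results we know concern polynomials depending affinely on two parameters. There the curved part of the border is a rational curve cut out by two moving lines \cite{HS}, and the moving lines that follow a given parametrized curve are described in \cite{CSC}. We know of no earlier uniqueness theorem for matrix gains.

Section 2 contains the local result (Theorem \ref{th:1}), the result on stabilizing sets (Theorem \ref{th:2}), and corollaries on state feedback, on controllers of fixed order and on finite clouds of border points. Section 3 explains how to test the hypotheses, applies the test to a plant from \cite{Vas}, and shows that each exceptional case occurs.

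\section{Rigidity of the border in the space of gains}

Put $V=\CN^m\oplus\CN^p$. The graphs $W_K=\{(Ky,y)\}$ form an affine chart of the Grassmannian $\Gr(p,V)$. The exterior product with the Pl\"ucker vector of $W_K$ identifies $\bigwedge^mV$ with the space $\M$ of linear combinations of the minors of $K$, the constant $1$ included. This is also the space of sections of $\mathcal O(1)$ on $\Gr(p,V)$. Every element of $\M$ is affine on each line $K+\tau Z$ with $\rank Z=1$.

Let $\D=\Gr(m,V)\subset\PP(\M)$. We use the following standard facts \cite[Ch.~1]{GH}: $\D$ is an intersection of quadrics; hyperplane sections of a Grassmannian are reduced and irreducible; and $H^1(\Gr(p,V),\mathcal O(-1))=0$ for $mp\ge2$, by Kodaira vanishing. For semialgebraic sets we refer to \cite{BCR}.

The graph $\Lambda(s)=\{(u,G(s)u)\}$ extends to a morphism $\Lambda\colon\PP^1\to\D$ of degree $t$ \cite{MH}. For $G\ne0$ its image $\Gamma$ is the \emph{Nyquist curve}. We have
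$$
P(s,K)=\det(sI-A)\det(I-KG(s)),
$$
and a minimal realization has no fixed modes. Hence $P_s=P(s,\cdot)\in\M$ is a nonzero Pl\"ucker vector of $\Lambda(s)$ for every $s\in\CN$. The point $\Lambda(\infty)$ is represented by the constant $1$.

\begin{definition}\label{def}
A plant is \emph{even} if $\rho(G)=0$. It is \emph{primitive}, or not composite, if its entries generate the field $\R(s)$, that is, if $\Lambda$ is birational onto $\Gamma$. It is \emph{flat} if
$$
P(s,K)-P(-s,K)=o(s)\,c(K)
$$
for nonzero polynomials $o$ and $c$.

A number $0<\omega<\infty$ is a \emph{singular frequency} (cf. \cite{AK}) if $\Lambda(j\omega)=\Lambda(-j\omega)$. When $j\omega$ is not a pole, this says that the whole matrix $G(j\omega)$ is real.

A \emph{piece} of the border is a connected semialgebraic analytic submanifold $\Pi\subset\R^{m\times p}$ of codimension one, with an analytic function $\omega\colon\Pi\to\R$ such that $P(j\omega(K),K)=0$. The piece is \emph{moving} if $d\omega\ne0$.
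\end{definition}

For an even plant $P_{-s}=\pm P_s$, so a nonzero even plant has no stabilizing gain. By L\"uroth's theorem, two plants have the same Nyquist curve exactly when they are $G_0\circ\phi$ and $G_0\circ\tilde\phi$ for one primitive plant $G_0$ and nonconstant real rational functions $\phi,\tilde\phi$. Objects attached to a second plant will carry a tilde.

\begin{theorem}\label{th:1}
Let $G$ and $\tilde G$ be $p\times m$ plants of any orders, with $\rho(G)\ge2$ and $\rho(\tilde G)\ge1$. Suppose that a moving piece $\Pi$ of the border of $G$ lies in the border of $\tilde G$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] The plots $G(j\R)$ and $\tilde G(j\R)$ have a common arc, and $\Gamma=\tilde\Gamma$. If $G$ is primitive, then $\tilde G=G\circ\phi$ for a real odd rational function $\phi$.
\item[(b)] Both plants are flat with the same factor $c$, and $c$ vanishes on $\Pi$.
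\item[(c)] $\Gamma=\tilde\Gamma$ is a curve of degree four spanning a $\PP^3$.
\end{enumerate}
If $\rank B\ge3$ or $\rank C\ge3$, then \textup{(a)} holds.
\end{theorem}

The proof needs three lemmas. The first two are classical in nature. In them $\Lambda_+,\Lambda_-\in\D$ are distinct, $f_\pm$ are their Pl\"ucker vectors, $\ell\subset\PP(\M)$ is the line joining them, and
$$
r=m-\dim(\Lambda_+\cap\Lambda_-).
$$

\begin{lemma}\label{lem:1}
If $r=1$, then $\ell\subset\D$. If $r\ge2$, then $\ell\cap\D=\{\Lambda_+,\Lambda_-\}$, and any other point of $\ell$ determines $\Lambda_+\cap\Lambda_-$ and $\Lambda_++\Lambda_-$. If $r\ge3$, such a point determines $\ell$.
\end{lemma}

\begin{proof}
In a suitable basis, a point of $\ell$ other than $\Lambda_\pm$ is
$$
f=g\wedge h,\qquad h=e_1\wedge\dots\wedge e_r+e_{r+1}\wedge\dots\wedge e_{2r},
$$
where $g$ represents $\Lambda_+\cap\Lambda_-$. For $r=1$ it is decomposable. For $r\ge2$ the solutions of $v\wedge f=0$ form $\Lambda_+\cap\Lambda_-$, so $f$ is not decomposable. Dually, the covectors whose contraction with $f$ is zero form the annihilator of $\Lambda_++\Lambda_-$.

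Thus $f$ determines $h$, up to a factor, on the quotient of these two spaces. If $r\ge3$, the contraction of $h$ with a covector is decomposable exactly when the covector vanishes on $e_1,\dots,e_r$ or on $e_{r+1},\dots,e_{2r}$. This recovers the pair $\Lambda_\pm$.
\end{proof}

Let $F=\{f_+=f_-=0\}\subset\Gr(p,V)$. It consists of the spaces $W$ meeting both $\Lambda_+$ and $\Lambda_-$ nontrivially. Suppose that $W\cap\Lambda_\pm$ are lines, spanned by $v_\pm$, and let $w_\pm$ be nonzero covectors annihilating $W+\Lambda_\pm$. Differentiating the determinant of the map $\Lambda_\pm\to V/W$, which has corank one, we get, up to nonzero factors,
\begin{equation}\label{eq:df}
df_\pm(Z)=w_\pm(Zv_\pm),\qquad Z\in\operatorname{Hom}(W,V/W).
\end{equation}
In the chart of gains, $Z$ is the increment of $K$. We call such a $W$ \emph{good} if $v_+,v_-$ are linearly independent and so are $w_+,w_-$.

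\begin{lemma}\label{lem:2}
If $r\ge2$, then $F$ is irreducible of codimension two, its good points are smooth and dense, and every element of $\M$ vanishing on $F$ is a linear combination of $f_+$ and $f_-$.
\end{lemma}

\begin{proof}
A point of $F$ that is not good satisfies one of the Schubert conditions
$$
\dim(W\cap\Lambda_\pm)\ge2,\qquad W\cap\Lambda_+\cap\Lambda_-\ne0,\qquad W+\Lambda_++\Lambda_-\ne V.
$$
These sets are empty or have codimensions $4$, $r+1$, $r+1$. Every component of $F$ has codimension at most two, so the good points are dense. At good points the differentials \eqref{eq:df} are independent. Hence $F$ is a generically reduced complete intersection of codimension two, and therefore reduced.

The triples $(L_+,L_-,W)$, where $L_\pm\subset\Lambda_\pm$ are distinct lines and $W\supset L_++L_-$, form an irreducible variety. Its image lies in $F$ and contains all good points, so $F$ is irreducible. The last assertion follows from the Koszul sequence
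$$
0\to\mathcal O(-1)\to\mathcal O^2\to\mathcal I_F(1)\to0
$$
and the vanishing of $H^1(\mathcal O(-1))$.
\end{proof}

When $\Lambda(s)\ne\Lambda(-s)$, we call the line $\ell(s)$ joining these points a \emph{chord} of $G$, and write $F(s)$ for the corresponding variety $F$. For all but finitely many $s$ we have $r=\rho(G)$.

Under the hypotheses of Theorem \ref{th:1}, let $\tilde\omega(K)$ be the largest real root of $\tilde P(j\tilde\omega,K)=0$ for $K\in\Pi$. This function is semialgebraic, so after shrinking $\Pi$ it is analytic. The next lemma is the main step.

\begin{lemma}\label{lem:3}
After a further shrinking of $\Pi$, one of the following holds:
\begin{enumerate}
\item[(I)] $\tilde\Lambda(j\tilde\omega)=\Lambda(\pm j\omega)$ on $\Pi$;
\item[(II)] $d\omega\wedge d\tilde\omega\ne0$, and every chord of $G$ meets every chord of $\tilde G$.
\end{enumerate}
\end{lemma}

\begin{proof}
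Extend $\omega,\tilde\omega$ to a small complexification $\Pi_\CN$ of $\Pi$. The plants are real, so
$$
P(\pm j\omega(K),K)=\tilde P(\pm j\tilde\omega(K),K)=0
$$
on $\Pi$, and hence on $\Pi_\CN$. We may assume that $r\ge2$ at all values $s=j\omega$ that occur. A level set of $\omega$ in $\Pi_\CN$ has codimension two in $\CN^{m\times p}$ and lies in $F(j\omega)$. By Lemma \ref{lem:2}, the points that are not good form a proper analytic subset of $\Pi_\CN$. This subset cannot contain $\Pi$, so we may assume that it is empty. The level sets are then open subsets of the varieties $F(j\omega)$.

Suppose that $d\omega\wedge d\tilde\omega\equiv0$. Then $\tilde\omega$ is locally constant on each level set, so $\tilde P_{j\tilde\omega}$ vanishes on $F(j\omega)$. By Lemma \ref{lem:2}, the point $\tilde\Lambda(j\tilde\omega)$ lies on $\ell(j\omega)$. Lemma \ref{lem:1} gives (I).

Otherwise we may assume that $d\omega\wedge d\tilde\omega\ne0$ everywhere. Let $T$ be the tangent space to a level set of $\omega$ at $K$, and put
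$$
T_1=\{Z: w_+Z=0,\ Zv_-=0\},\qquad T_2=\{Z: w_-Z=0,\ Zv_+=0\}.
$$
Choose bases beginning with $w_+,w_-$ and with $v_+,v_-$. By \eqref{eq:df}, $T$ is given by $Z_{11}=Z_{22}=0$. The space $T_1$ is given by the vanishing of the first row and the second column, and $T_2$ by the vanishing of the second row and the first column. Hence
$$
T=T_1+T_2.
$$
At a real point, $T_2$ is the complex conjugate of $T_1$, and $d\tilde\omega$ is real and nonzero on $T$. So it is nonzero on \emph{both} $T_1$ and $T_2$, and this remains true at nearby complex points. Each $T_i$ is spanned by the irreducible cone of its matrices of rank at most one. Therefore $T$ is spanned by the rank one matrices $Z\in T_1\cup T_2$ with $d\tilde\omega(Z)\ne0$.

Take such a $Z$. The two equations of $F(j\omega)$ are affine on the line $K+\tau Z$, with zero value and zero derivative at $\tau=0$. So the line lies in $F(j\omega)$, and for small $\tau$ it lies in $\Pi_\CN$. Write
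$$
\tilde P(\sigma,K+\tau Z)=\alpha(\sigma)+\tau\beta(\sigma).
$$
This vanishes at both points $\sigma=\pm j\tilde\omega(K+\tau Z)$, which move with $\tau$. Hence the polynomial $\alpha(\sigma)\beta(-\sigma)-\alpha(-\sigma)\beta(\sigma)$ has infinitely many roots, and is zero. In other words, for \emph{every} $\sigma\in\CN$ the form
$$
\tilde P_\sigma\,d\tilde P_{-\sigma}-\tilde P_{-\sigma}\,d\tilde P_\sigma
$$
vanishes on $Z$, and therefore on $T$.

It follows that $\tilde P_\sigma$ and $\tilde P_{-\sigma}$ are linearly dependent on an open subset of $F(j\omega)$, and so on all of it. By Lemma \ref{lem:2}, the chord $\tilde\ell(\sigma)$ meets $\ell(j\omega)$. The values $j\omega$ fill an open subset of $\CN$, and incidence is an algebraic condition. This gives (II).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
In case (I) the plots share an arc, so the irreducible curves $\Gamma,\tilde\Gamma$ coincide. If $G$ is primitive, then $\tilde G=G\circ\phi$ with $\phi$ real, and $\phi$ takes imaginary values at infinitely many imaginary points. Thus $\phi(s)+\phi(-s)\equiv0$, and (a) holds. From now on assume (II).

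\emph{Step 1: $\rank B=\rank C=2$.} By Lemma \ref{lem:1}, $\Gamma$ is not a line. Fix a chord $\tilde\ell$ of $\tilde G$. For general $s$ it contains neither of the points $\Lambda(\pm s)$, so it meets $\ell(s)$ at a point outside $\D$. This point lies on two different chords. By Lemma \ref{lem:1}, $\rho(G)=2$, and the intersection and the sum of $\Lambda(\pm s)$ do not depend on $s$. So all $\Lambda(s)$ lie between two fixed spaces of dimensions $m-2$ and $m+2$. By minimality,
$$
\bigcap_s\Lambda(s)=\ker B\oplus0,\qquad \sum_s\Lambda(s)=\CN^m\oplus\operatorname{im}C.
$$
Hence both ranks are at most two. They are at least $\rho(G)=2$. This proves the last sentence of the theorem.

\emph{Step 2: the position of the chords.} The plant $G$ has infinitely many chords, because $\Gamma$ is not a line. So has $\tilde G$. Indeed, a single chord would contain $\tilde\Lambda(\infty)=[1]$, whereas all elements of $\tilde\ell(j\tilde\omega(K))$ vanish at $K$.

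The chords of the two plants cannot all lie in one plane. Such a plane would contain $[1]$, so its elements vanishing at a general $K\in\Pi$ would form a line, equal to both $\ell(j\omega)$ and $\tilde\ell(j\tilde\omega)$. This gives $\tilde\Lambda(j\tilde\omega)=\Lambda(\pm j\omega)$, which contradicts the independence of $\omega$ and $\tilde\omega$.

Suppose that any two chords of $G$ meet. Then they are concurrent or coplanar. If they were coplanar and not concurrent, every chord of $\tilde G$ would have two points in their plane, which we have excluded. So they pass through a point $c$. If a general chord $\tilde\ell$ missed $c$, the chords of $G$ would span the plane $\langle c,\tilde\ell\rangle$, and again all chords would be coplanar. Hence all chords of both plants pass through $c$.

Otherwise, take three pairwise skew chords of $G$. They have infinitely many common transversals, so they lie in a $\PP^3$, and the transversals form one ruling of a smooth quadric surface $Q$. The chords of $\tilde G$ belong to this ruling, and those of $G$ to the other one.

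\emph{Step 3: concurrent chords give \textup{(b)}.} By Lemma \ref{lem:1}, $c\notin\D$. Choose a quadratic form $q$ on $\M$ that vanishes on $\D$ and has $q(c)\ne0$. Let $R$ be the $q$-orthogonal reflection with $Rc=-c$. On the two-dimensional space spanned by $P_s$ and $P_{-s}$, the form $q$ is nondegenerate and these two vectors span its isotropic lines. The reflection exchanges those lines, so
$$
RP_s=\varepsilon(s)P_{-s}.
$$
Since $P_s$ never vanishes, the rational function $\varepsilon$ has no zeros or poles in $\CN$. So it is constant, and $\varepsilon=\pm1$. The value $-1$ would make $P_0$ proportional to $c\notin\D$. Hence $P_s-P_{-s}=P_s-RP_s$ is a multiple of $c$. The same argument applies to $\tilde G$. Finally, $c\in\ell(j\omega(K))$ gives $c(K)=0$ on $\Pi$.

\emph{Step 4: two rulings give \textup{(c)}.} Choose a quadric containing $\D$ but not a general chord of $G$. It cuts on $Q$ a divisor of type $(2,2)$ containing $\Gamma$ and $\tilde\Gamma$. The curve $\Gamma$ meets a general chord of $G$ twice, so the rest of this divisor consists of lines from the ruling of $G$. The curve $\tilde\Gamma$ meets a general line of the other ruling twice, so it is not one of these lines. Hence $\tilde\Gamma=\Gamma$, and this curve has type $(2,2)$.
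\end{proof}

To pass from pieces of the border to stabilizing sets, we must find a moving piece on the boundary of $\St(G)$.

\begin{lemma}\label{lem:4}
If $\rho(G)\ge2$, $\St(G)\ne\emptyset$ and $G$ has no singular frequencies, then $\partial\St(G)$ contains a moving piece.
\end{lemma}

\begin{proof}
All coefficients $a_i$ are positive on $\St=\St(G)$. Let $\Omega$ be a connected component of $\{a_0>0\}$ that meets $\St$. Suppose that $\partial\St\cap\Omega$ has codimension at least two. Then it does not separate $\Omega$, so $\St$ is dense in $\Omega$, and all $a_i\ge0$ there.

Let $K\in\Omega$, and let $Z$ be a real matrix of rank one with $da_0(Z)=0$. The whole line $K+\tau Z$ lies in $\Omega$. Each $a_i$ is affine and nonnegative on it, so $da_i(Z)=0$. Write $da_i(xy^T)=y^TM_ix$. We have shown that $M_ix\in\R M_0x$ for every $x$. Thus $M_i=LM_0$, where $L$ is an operator on $\operatorname{im}M_0$ for which every vector is an eigenvector. So $M_i\in\R M_0$.

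Consequently $dP_s\wedge dP_{-s}=0$ on $\Omega$, and hence on $\CN^{m\times p}$. But for general $s$ we have $[1]\notin\ell(s)$. By Lemma \ref{lem:2}, $F(s)$ then has a good point in $\CN^{m\times p}$, where these differentials are independent. This is a contradiction.

So $\partial\St\cap\Omega$ contains a piece with $\omega>0$. If $\omega$ were constant, the irreducible hyperplane sections $P_{\pm j\omega}=0$ would share a hypersurface and coincide. Then $\omega$ would be a singular frequency. Hence a part of this piece is moving.
\end{proof}

\begin{theorem}\label{th:2}
Let $G$ be a plant of order $t\ge2$ with $\St(G)\ne\emptyset$.
\begin{enumerate}
\item Suppose that $\rho(G)\ge2$, that $G$ is primitive, and that it has no singular frequencies. Then a plant $\tilde G$ of any order satisfies $\St(\tilde G)=\St(G)$ if and only if $\tilde G=G\circ\phi$ for a reactance function $\phi$.
\item Suppose that $\rho(G)=1$. Then there is a one-parameter family of plants of order $t$, not of this form, with the same border as $G$ and the same number of stable roots in every region.
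\end{enumerate}
\end{theorem}

\begin{proof}
(1) A gain $K$ is stabilizing exactly when $W_K\cap\Lambda(s)=0$ for all $s\in\overline{\CN_+}\cup\{\infty\}$. A reactance function maps this closed disc onto itself, which proves sufficiency.

Conversely, let $\St(\tilde G)=\St(G)=\St$. By Lemma \ref{lem:4}, $\partial\St$ contains a moving piece $\Pi$. It lies in the border of $\tilde G$. Since $\St$ is neither empty nor the whole space, $\tilde G$ is not even, and Lemma \ref{lem:3} applies.

In case (I) we have $\tilde G=G\circ\phi$ with $\phi$ real and odd. Such a function maps the extended imaginary axis into itself, so all points of $\CN_-$ have equally many preimages in $\CN_+$. For $K\in\St$, a root of $P(\cdot,K)$ has none, because a preimage would be a root of $\tilde P(\cdot,K)$. Thus the open set $\phi(\CN_+)$ misses $\CN_-$, and $\phi$ is a reactance function. It remains to exclude the two configurations of chords that arise in case (II).

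\emph{Concurrent chords.} Here $G$ is flat. By the Hermite--Biehler theorem \cite[Ch.~XV]{Gan}, the odd part of a real stable polynomial of degree $t$ has degree at least $t-1$, and its roots are simple and imaginary. A root $j\omega\ne0$ of $o(s)$ would give a singular frequency. Hence $t=2$, and $\rank B=\rank C=2$.

After changes of bases in the inputs and outputs and a translation of $K$, the matrix $M=A+BKC$ is the upper left $2\times2$ block of $K$. Each coefficient $\tilde a_i$ is positive on $\St$. So it is constant on every line in $\St$ whose direction has rank one. Varying the entries outside the block, we get
$$
\tilde a_i=\alpha+\tr(NM)+\beta\det M
$$
with constant $\alpha,\beta,N$. The lines $M=-I+\tau Z$ with $Z$ nilpotent give $\tr(NZ)=0$, so $N$ is scalar. Thus both Nyquist curves lie in the plane spanned by $1$, $\tr M$ and $\det M$. This was excluded in Step 2.

\emph{Two rulings.} Here $t=4$, $\tilde G=G\circ\phi$, and the polynomials $P(\cdot,K)$ span a space $\mathcal W$ of dimension four. The ruling of $\tilde G$ cuts a pencil of degree two on $\Gamma$. It defines a real M\"obius involution $\iota$, different from the identity and from $s\mapsto-s$, with
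$$
\iota(\phi(\sigma))=\phi(-\sigma).
$$
The fixed points of $s\mapsto\overline{\iota(s)}$ include $\phi(j\R)$. So they form a circle $\gamma$ on the Riemann sphere. It is symmetric about the real axis and differs from both coordinate axes. Counting preimages as above, we see that $\phi(\CN_+)$ contains one of the two discs bounded by $\gamma$. Hence a gain $K$ for which $P(\cdot,K)$ has roots on both sides of $\gamma$ does not stabilize $\tilde G$. We construct such a gain in $\St(G)$.

For $K\in\Pi$, the point $\phi(j\tilde\omega(K))\in\gamma$ is a root of $P(\cdot,K)$. It lies in $\overline{\CN_-}$ and is not constant. So $\gamma$ meets $\CN_-$, and by symmetry it crosses the negative real axis. For a general real $z$ near the crossing, $z$ and $\iota(z)$ are negative and lie on opposite sides of $\gamma$.

Take a general $\omega>0$. The points $\Lambda(\pm j\omega)$ and $\Lambda(z)$ span a plane. This plane contains $\Lambda(\iota(z))$, because chords of the two plants meet. So, up to a factor, exactly one member of $\mathcal W$ vanishes at $\pm j\omega$ and $z$, and its fourth root is $\iota(z)$. By continuity, for $s_1\in\CN_-$ near $j\omega$, exactly one monic quartic in $\mathcal W$ vanishes at $s_1,\bar s_1,z$. It is real and stable, and has roots on both sides of $\gamma$.

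It is now enough to place poles at $z$ and at one such $s_1$ by a real gain. This is a small variant of Kimura's pole assignment \cite{Kim}. By Step 1 we may discard redundant inputs and outputs and take $m=p=2$. If $\det G\equiv0$, then $P$ is affine in $K$, and every real monic quartic in $\mathcal W$ is attained.

Otherwise put $H=G^{-1}$ and $\Delta=H(s_1)-H(z)$. Since $\rho(G)=2$, the matrix $\Delta$ is invertible for general $z$ and $s_1$. For real vectors $x,y$ the gain $K=H(z)+xy^T$ places a pole at $z$. It also places one at $s_1$ if
$$
y^T\Delta^{-1}x=1.
$$
This equation can be solved for $y$ once the two entries of $\Delta^{-1}x$ are independent over $\R$. If no real $x$ has this property, then $\Delta^{-1}$ preserves $\R\PP^1$, so $\Delta$ is a complex multiple of a real matrix. If that held for an open set of $s_1$, the ratios of the entries of $\Delta$ would be holomorphic and real, hence constant. Then $H(s)=H(z)+h(s)N$ with $h$ scalar and $N$ constant, and the $P_s$ would span a space of dimension at most three. This contradicts $\dim\mathcal W=4$. So the gain exists, and (1) is proved.

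(2) For $\tau>0$ put
$$
P^\tau_s=\tfrac{1+\tau}2P_s+\tfrac{1-\tau}2P_{-s}.
$$
This multiplies the odd coefficients $a_i$ by $\tau$. By Lemma \ref{lem:1}, $P^\tau_s$ defines a real rational curve in $\D$, with value $[1]$ at infinity. It is therefore the graph of a plant $G^\tau$. The vectors $P_{\pm s}$ are nonzero, and are dependent for only finitely many $s$. So for all but finitely many $\tau$, the vector $P^\tau_s$ vanishes for no $s\in\CN$. It is then a constant multiple of the closed-loop polynomial of $G^\tau$, and $G^\tau$ has order $t$.

For real $K$ and $\omega$, the passage from $P(j\omega,K)$ to $P^\tau(j\omega,K)$ multiplies the imaginary part by $\tau$. So the border is unchanged. By continuity in $\tau$, so is the number of stable roots off the border.

If $G^\tau=G\circ\phi$ with a reactance function $\phi$, then $\deg\phi=1$, so $\phi=cs$ or $\phi=c/s$ with $c>0$. No $a_i$ vanishes identically. In either case, comparison of the coefficients of $1$, $s$ and $s^2$ determines $c$ and $\tau$. This excludes at most two more values of $\tau$.
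\end{proof}

For state feedback and for dynamic controllers, the hypotheses of Theorem \ref{th:2} reduce to very little.

\begin{corollary}\label{cor:1}
Let $(A,B)$ be a controllable real pair with $\rank B\ge2$, and let $(\tilde A,\tilde B)$ be any real pair of the same size. The matrices $A+BK$ and $\tilde A+\tilde BK$ are stable for the same real $K$ if and only if $(\tilde A,\tilde B)=(cA,cB)$ for some $c>0$.
\end{corollary}

\begin{proof}
Sufficiency is clear. For necessity put $G=(sI-A)^{-1}B$. Then $G(s)-G(-s)=2s(s^2I-A^2)^{-1}B$, so $\rho(G)=\rank B$. By pole placement, $\St(G)\ne\emptyset$ and $a_0,\dots,a_t$ are linearly independent. So $\Lambda$ embeds $\PP^1$ as a rational normal curve. In particular $G$ is primitive and has no singular frequencies.

The second pair is stabilizable, so its stabilizing gains are those of $\tilde G=(sI-\tilde A)^{-1}\tilde B$. By Theorem \ref{th:2}, $\tilde G=G\circ\phi$. Since $\tilde G$ has order at most $t$, we have $\deg\phi=1$. Since $\Lambda$ is injective, $\phi(\infty)=\infty$. Thus $\phi=s/c$ with $c>0$, and $\tilde A^i\tilde B=c^{i+1}A^iB$ for all $i\ge0$. So $\tilde B=cB$, and controllability gives $\tilde A=cA$.
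\end{proof}

\begin{corollary}\label{cor:2}
Suppose that two plants $G,\tilde G$ have the same nonempty set of stabilizing controllers
$$
\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy,\qquad \xi\in\R^q.
$$
If $q\ge2$, or if $q=1$ and $G$ is not even, then $G=\tilde G$.
\end{corollary}

\begin{proof}
These controllers are the static gains of $\diag(G,s^{-1}I_q)$. The block $s^{-1}I_q$ makes this plant primitive and excludes singular frequencies, and its rank $\rho$ equals $\rho(G)+q\ge2$. Apply Theorem \ref{th:2}. The same block forces $\phi(s)=s$.
\end{proof}

Finally, a piece of the border can be replaced by finitely many of its points.

\begin{corollary}\label{cor:3}
Let $G$ be primitive of order $t$, with $\rho(G)\ge2$ and with $\rank B\ge3$ or $\rank C\ge3$. Let $\Pi$ be a moving piece, and put $n=t(m+p)$. For all $(K_1,\dots,K_n)\in\Pi^n$ outside a semialgebraic subset of smaller dimension, every non-even plant of order at most $t$ whose border contains all the $K_i$ is $G(cs)$ or $G(c/s)$, with $c\in\R\setminus\{0\}$.
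\end{corollary}

\begin{proof}
Plants of order at most $t$, encoded by their first $2t$ Markov parameters, form a semialgebraic set of dimension $n$. Let $\mathcal B$ be the subset of those that are neither even nor of the stated forms. By Theorem \ref{th:1}, the border of any $\tilde G\in\mathcal B$ meets $\Pi$ in dimension at most $mp-2$. So the tuples $(\tilde G,K_1,\dots,K_n)$ with all $K_i$ in this intersection form a set of dimension at most
$$
n+n(mp-2)=\dim\Pi^n.
$$
The nonempty fibres of its projection to $\Pi^n$ are infinite, because the plants $\tilde G(cs)$, $c>0$, have the same border. Hence the image has smaller dimension.
\end{proof}

\section{$D$-decompositions for $2\times2$ gains: study of examples}

For a given plant, the algebraic hypotheses can be tested as follows.
\begin{enumerate}
\item Compute $\rho(G)$. The expansion at infinity gives $\rho(G)\ge\rank CB$.
\item Check whether $a_0,\dots,a_t$ are linearly independent. The part of $P$ linear in $K$ is $-\tr(KC\operatorname{adj}(sI-A)B)$, so it suffices that $CB,CAB,\dots,CA^{t-1}B$ be independent. In that case $\Lambda$ is an embedding, $G$ is primitive and has no singular frequencies, and for $t\ge3$ cases (b) and (c) cannot occur.
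\item Otherwise compute, over $\R(z)$, the greatest common divisor of the numerators of the entries of $G(s)-G(z)$. The plant is primitive exactly when it is $s-z$. The singular frequencies are the $\omega>0$ at which $P_{j\omega}\wedge P_{-j\omega}=0$.
\end{enumerate}

For $m,p,t\ge2$, a generic plant is primitive, has $\rho\ge2$ and has no singular frequencies. Indeed, the conditions that $\rho\ge2$ and that $\Lambda$ be an embedding are Zariski open on minimal triples. They hold for $\diag(1/s,1/(s+1)^{t-1})$ padded with zeros.

\begin{example}
The following plant comes from \cite{Qiu}, and is Example 4 of \cite{Vas}:
$$
A=\begin{pmatrix}79&20&-30&-20\\-41&-12&17&13\\167&40&-60&-38\\33.5&9&-14.5&-11\end{pmatrix},\qquad
B=\begin{pmatrix}0.219&0.9346\\0.047&0.3835\\0.6789&0.5194\\0.6793&0.831\end{pmatrix},
$$
$$
C=\begin{pmatrix}0.0346&0.5297&0.0077&0.0668\\0.0535&0.6711&0.3834&0.4175\end{pmatrix}.
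$$
The eigenvalues of $A$ are $-1\pm j$ and $-1\pm10j$, so $0\in\St(G)$. We have $\det CB\approx-0.102$. The entries of $CB$, $CAB$, $CA^2B$, $CA^3B$ form a $4\times4$ determinant of absolute value about $3.96\cdot10^5$. So Theorem \ref{th:2}(1) applies. The four-dimensional set $\St(G)$, of which \cite{Vas} studies a plane section, determines this plant up to a reactance substitution.
\end{example}

\begin{example}
Case (b) occurs, and the assumption on singular frequencies cannot be dropped. For $\beta>0$ let
$$
G_\beta(s)=\frac1{s^2+1}\begin{pmatrix}\beta s&-1\\0&\beta s\end{pmatrix}.
$$
This plant is primitive, has $\rho=2$, and
$$
P=(s^2+1)^2+(s^2+1)(k_{21}-\beta s\tr K)+\beta^2s^2\det K.
$$
It is flat with $c=\tr K$, and $\omega=1$ is a singular frequency. The Hurwitz conditions give
$$
\St(G_\beta)=\{\tr K<0,\ \det K>0,\ k_{21}>-1\}
$$
for every $\beta$, and the face $\tr K=0$ contains a moving piece. Yet the Nyquist curves are all different, since the entries of $G_\beta$ satisfy $g_{11}^2=-\beta^2g_{12}(1+g_{12})$.
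\end{example}

\begin{example}
Case (c) occurs for two damped masses with position feedback. Let $G=\diag\bigl(1/(s^2+s),\,1/(s^2+3s)\bigr)$. It is primitive and has $\rho=2$. Its closed-loop polynomial is
$$
P=s^4+4s^3+(3-k_{11}-k_{22})s^2-(3k_{11}+k_{22})s+\det K,
$$
so it is not flat. Every real monic quartic with $a_3=4$ is attained. On the hypersurface where
$$
P=(s^2+\omega^2)\bigl((s+2)^2+\tilde\omega^2\bigr),
$$
both $G(s)$ and $G(s-2)$ have imaginary closed-loop poles, with independent frequencies. So the two borders share a moving piece, although $s-2$ is not odd.
\end{example}

\begin{example}
The rank condition is more than a condition on the number of inputs and outputs. For $\beta>0$ the plant $\diag(\beta/s^2,1/s)$ has $\rho=1$, and
$$
P=s^3-k_{22}s^2-\beta k_{11}s+\beta\det K.
$$
Its stabilizing set is $\{k_{22}<0,\ \det K>0,\ k_{12}k_{21}>0\}$ for every $\beta$. Thus all the double integrators $\beta/s^2$ have the same stabilizing controllers of first order, and the restriction for $q=1$ in Corollary \ref{cor:2} is needed.
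\end{example}

\section{Conclusions}

For unrestricted static gains, a $D$-decomposition usually retains the system it came from. If $\rho(G)\ge2$ and $G$ is not flat, any moving piece of the border determines the Nyquist curve among non-even plants. For a primitive plant of order at least two, with a stabilizing gain and no singular frequencies, the stabilizing set determines the plant up to a reactance substitution exactly when $\rho(G)\ge2$.

The proofs depend on lines of rank one direction in the space of gains. They do not cover gains confined to a subspace, such as diagonal gains or the two-parameter gains of \cite{Vas}, and they give no estimate of sensitivity to errors in the border points.

\end{document}
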